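# A Sharp Noise Threshold for Unsupervised Ground Metric Learning with Wasserstein Singular Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors equip the samples and the features of a dataset with two distances, each of which is the Optimal Transport (OT) distance built on the other. They were designed for noisy count data, but existing theory does not say whether they describe the signal or the noise. We answer this question for general latent variable models with independent entries. As the matrix grows, its leading singular value converges to $\max(\sigma_0,\rho)$. Here $\sigma_0$ is the noiseless singular value, and $\rho$ is the Perron eigenvalue of a linear operator built from the Gini mean difference of the noise. If $\sigma_0\ge\rho$, the learned distances converge uniformly to noiseless singular vectors, although every entry remains noisy. If $\sigma_0<\rho$, they converge to an explicit limit in which even replicates of one sample stay apart. For Poisson counts, this threshold is a critical sequencing depth that no number of cells or genes can lower. The proof rests on a self-averaging property of OT that holds for all ground metrics simultaneously. Finally, we show that Sinkhorn singular vectors with non-vanishing singular values are consistent at every noise level.

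## 1. Introduction

Comparing histograms by OT requires a ground metric between their bins. Huizing, Cantini and Peyré (2022) proposed to learn it from an unlabeled matrix $X\in\mathbb R_+^{n\times m}$, with single-cell RNA sequencing as the main application.

**Wasserstein singular vectors.** Let $a_i$ and $b_k$ be the normalized rows (samples) and columns (features) of $X$. The method looks for distances $\mathbb A$ between features and $\mathbb B$ between samples such that
$$
W_{\mathbb B}(b_k,b_l)=\lambda\,\mathbb A_{kl},\qquad W_{\mathbb A}(a_i,a_j)=\lambda'\,\mathbb B_{ij}, \tag{1}
$$
where $W$ is the OT cost. Their experiments suggest that these distances reflect the structure behind the data, such as cell types.

**Signal or noise?** Two cells in the same biological state produce different counts, and the $\ell^1$ distance between their histograms does not vanish as the number of genes grows. OT can cancel these fluctuations at almost no cost, provided that similar genes are close for $\mathbb A$. But similar genes are close for $\mathbb A$ only if similar cells are close for $\mathbb B$. Equation (1) could therefore either remove the noise or sustain it.

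**A competition between two singular values.** We show that both outcomes occur, and we locate the boundary exactly. The distance between replicates, which we call the *nugget* as in geostatistics, obeys a linear equation with growth factor $\rho$. The latent geometry has growth factor $\sigma_0$. The nugget survives if and only if $\rho>\sigma_0$.

### 1.1. Previous works

**Unsupervised ground metric learning.** Huizing et al. (2022) study existence, uniqueness and power iterations for a regularized form of (1). Auffenberg et al. (2025) give further convergence guarantees, including for stochastic iterations. Düsterwald et al. (2025) and Lin et al. (2025) develop tree-based variants. These guarantees concern a fixed matrix. We know of no earlier result relating the solutions of (1) to a model that generates the data.

**Constant curvature metrics.** A solution of (1) has constant coarse Ricci curvature (Ollivier, 2009) for the walk between rows and columns. Völlering (2017) studies such eigendistances for general Markov chains, and Li and Münch (2024) obtain them as limits of a discrete Ricci flow. On stochastic block models, Kotharkar (2026) tracks a curvature reweighting over a finite horizon. Finite-horizon estimates do not control singular vectors, since normalization can amplify errors at each step. In addition, the spectral radius of a compact monotone homogeneous map need not be continuous in general (Lemmens and Nussbaum, 2013).

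**OT with estimated costs.** Keriven (2022) and Hundrieser et al. (2023) analyze OT when a consistent estimate of the cost is available. Here the cost is an implicit function of the same noise as the marginals, and its consistency is the question.

**Spectral thresholds.** Our result is a nonlinear analogue of the transition of Baik, Ben Arous and Péché (2005) for principal components. In the linear case, a signal of fixed size per entry always dominates in a large enough matrix. This fails for (1).

**Matching covers.** Goel, Kapralov and Khanna (2012) introduced sparse subgraphs that approximately preserve matchings between all vertex subsets. Assadi et al. (2023) construct them from Szemerédi's regularity lemma, by consolidating a matching onto few regular pairs. Our Lemma A.1 is a weighted version of their argument.

### 1.2. Contributions

Our main result is Theorem 2.1, which identifies the limit of the leading Wasserstein singular vectors above, at and below the threshold. It assumes no spectral gap, no uniqueness for the noiseless problem and no smoothness beyond continuity. Proposition 2.3 adds a rate for block models.

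Section 3 gives the proof. Its main ingredients are Theorem 3.2, by which three iterations turn *any* ground metric into a nearly continuous function of the latent variables, and Proposition 3.4, by which noise cannot lower the singular value in the limit.

Section 4 shows that entropic regularization removes the threshold. Section 5 derives the critical sequencing depth.

### Notations

Samples and features are the two *sides* of $X$, and we treat them together. An index $i$ is a sample or a feature, and $a_i$ is the corresponding normalized row or column. A *pseudo-metric* $C=(\mathbb A,\mathbb B)$ consists of one pseudo-metric matrix on each side, and $\mathbb 1$ is the one equal to $1$ off the diagonal. We write $\|\cdot\|$ for the sup norm and $\|\cdot\|_1$ for the total variation norm.

For measures of equal mass, $W_c(\alpha,\beta)$ is the minimum of $\int c\,dP$ over their couplings. If $c$ is a pseudo-metric, Kantorovich–Rubinstein duality gives $W_c(\alpha,\beta)=\max_\varphi\int\varphi\,d(\alpha-\beta)$ over functions that are $1$-Lipschitz for $c$. In that case $W_c$ depends only on $\alpha-\beta$.

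## 2. Wasserstein Singular Vectors of Noisy Data

### 2.1. Leading singular vectors

**Distance map.** Let $\Phi_X(C)_{ij}=W_C(a_i,a_j)$. This map preserves pseudo-metrics and is monotone, homogeneous and $1$-Lipschitz. After $\mathbb B$ is multiplied by $\sqrt{\lambda'/\lambda}$, equation (1) reads $\Phi_X(C)=\sigma C$ with $\sigma=\sqrt{\lambda\lambda'}$.

Set $\sigma_X=\lim_t\|\Phi_X^t(\mathbb 1)\|^{1/t}$, which exists by submultiplicativity. Iteration gives
$$
\begin{aligned}
&\Phi_X(C)\ge sC,\ C\neq0&&\Longrightarrow\ \sigma_X\ge s,\\
&\Phi_X(C)\le sC,\ C\text{ a metric}&&\Longrightarrow\ \sigma_X\le s.
\end{aligned}\tag{2}
$$

**Existence.** A *leading singular vector* is a pseudo-metric $C$ with $\|C\|=1$ and $\Phi_X(C)=\sigma_XC$. By (2), every solution of (1) made of true distances is leading, up to scaling.

A leading singular vector always exists. For $\eta>0$, Brouwer's theorem gives a normalized metric with $\Phi_X(C)+\eta\mathbb 1=sC$, and $s\ge\sigma_X$ by (2). It remains to let $\eta\to0$ and apply (2) again.

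### 2.2. Latent model

Each index $i$ has a latent position $x_i$. We write it $u_i\in U$ for a sample and $v_k\in V$ for a feature.

- **(A1)** $U$ and $V$ are compact metric spaces. On each side, the empirical measure of the latent positions converges weakly to a probability measure of full support. We denote both limits by $\mu$.
- **(A2)** The entries $X_{ik}\sim Q_{u_i,v_k}$ are independent. The laws $Q_{u,v}$ on $\mathbb R_+$ are continuous in $(u,v)$ for the $1$-Wasserstein distance, have a uniformly bounded exponential moment, and are not Dirac masses.
- **(A3)** $n,m\to\infty$ with $\log n=o(m)$ and $\log m=o(n)$.

The positions are deterministic, and independent draws from $\mu$ satisfy (A1) almost surely. The model covers clusters, trajectories and manifolds, with Bernoulli, Poisson, negative binomial or zero-inflated noise.

For $x,y$ on opposite sides, let $\xi,\xi'$ be independent with law $Q_{x,y}=Q_{y,x}$, and set
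$$
f(x,y)=\mathbb E\,\xi,\qquad g(x,y)=\tfrac12\mathbb E|\xi-\xi'|,\qquad r(x)=\int f(x,y)\,\mu(dy).
$$
Integrals in $y$ run over the side opposite to $x$. All three functions are continuous and positive.

A *cost* is a continuous symmetric function $c\ge0$ on $U^2\sqcup V^2$. It need not vanish on the diagonal. We compare matrices with costs through
$$
\|C-c\|=\max_{i\ne j}|C_{ij}-c(x_i,x_j)|.
$$

**Signal.** The noiseless histograms are $\alpha_x=f(x,\cdot)\mu/r(x)$, and the noiseless map is $\Phi(S)(x,x')=W_S(\alpha_x,\alpha_{x'})$. A *noiseless singular vector* is a continuous pseudo-metric $S$ with $\|S\|=1$ and $\Phi(S)=\sigma S$ for some $\sigma>0$.

Let $\sigma_0$ be the largest such $\sigma$, or $0$ if there is none. The maximum is attained by compactness (Section 3.1). Let $\mathcal S$ be the set of noiseless singular vectors with value $\sigma_0$.

**Noise.** The *Gini operator* acts on functions on $U\sqcup V$ by
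$$
G\varphi(x)=\frac1{r(x)}\int g(x,y)\varphi(y)\,\mu(dy).
$$
It is self-adjoint in $L^2(r\mu)$. Its spectral radius $\rho>0$ is the top linear singular value of the kernel $g(u,v)/\sqrt{r(u)r(v)}$. By the Perron–Jentzsch theorem, the solutions of $Gh=\rho h$ are the multiples of one continuous function $h>0$. Put $H(x,x')=\frac12(h(x)+h(x'))$.

**Limit map.** Let $Y_{x,y}$ have the law of $\xi/r(x)$. Define
$$
p_{x,x'}(dy)=\mathbb E\,(Y_{x,y}-Y'_{x',y})_+\,\mu(dy),\qquad \Psi(c)(x,x')=W_c(p_{x,x'},p_{x',x}),
$$
where the two variables are independent, even when $x=x'$. Since $p_{x,x'}-p_{x',x}=\alpha_x-\alpha_{x'}$, the two measures have equal mass, and $\Psi=\Phi$ on pseudo-metrics. Note also that $G\varphi(x)=\int\varphi\,dp_{x,x}$.

### 2.3. The threshold

**Theorem 2.1.** *Assume (A1)–(A3). The following limits hold in probability, uniformly over the leading singular vectors $C$ of $X$.*

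1. *$\sigma_X\to\max(\sigma_0,\rho)$.*
2. *If $\sigma_0\ge\rho$, then $\min_{S\in\mathcal S}\|C-S\|\to0$.*
3. *If $\sigma_0<\rho$, then $\rho^{-t}\Psi^t(H)$ increases uniformly to a cost $c^\star$, and*
$$
\big\|\,C-c^\star/\|c^\star\|\,\big\|\to0 .
$$
*This cost satisfies $\Psi(c^\star)=\rho c^\star$, $c^\star(x,x)=h(x)$ and $c^\star\ge H>0$.*

In the last case all learned distances stay bounded away from zero, so $C$ approaches no continuous pseudo-metric. The method is thus consistent if and only if $\sigma_0\ge\rho$.

**Remark 2.2 (Regularization).** Huizing et al. add a term $\tau\|\mathbb A\|R(a_i-a_j)$ to the distance map, where $R$ is a norm. Theorem 2.1 also holds for the resulting positive singular vectors whenever $\tau\max_{i,j}R(a_i-a_j)\to0$. Indeed, their balanced singular value $\sigma$ is at least $\sigma_X$ by (2), and $\|\Phi_X(C)-\sigma C\|\to0$. The proof uses nothing else.

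For block models, the following rate is proved in Appendix C.

**Proposition 2.3.** *Suppose that $U$ and $V$ are finite, that $\sigma_0>\rho$, and that $\mathcal S$ contains a metric. Let $\epsilon_n$ be the sum of $\sqrt{\log(nm)/\min(n,m)}$ and the largest error in the empirical proportions of types. With probability tending to one, $|\sigma_X-\sigma_0|$ and $\min_{S\in\mathcal S}\|C-S\|$ are $O(\epsilon_n)$.*

### 2.4. Two solvable examples

**Two types.** Take $U=V=\{1,2\}$ with equal weights. Entries are distributed as $\xi_+$ if $u=v$ and as $\xi_-$ otherwise, with means $s(1\pm\theta)$ and $0<\theta<1$. Then
$$
\sigma_0=\theta,\qquad \rho=\frac{\mathbb E|\xi_+-\xi_+'|+\mathbb E|\xi_--\xi_-'|}{4s},\qquad \kappa:=\|p_{1,2}\|_1=\frac{\mathbb E|\xi_+-\xi_-|}{2s}.
$$
By symmetry, the limit equals $1$ between types and some $w\le1$ within a type. For such a cost, $\Psi(c)(1,2)=\theta+(\kappa-\theta)w$. Theorem 2.1 therefore gives
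$$
w=0\quad\text{if }\theta\ge\rho,\qquad\qquad w=\frac{\rho-\theta}{\kappa-\theta}\quad\text{if }\theta<\rho .
$$

**Translated histograms.** Let $U=V=\mathbb R/2\pi\mathbb Z$ with the uniform measure, and let $Q_{u,v}$ depend only on $u-v$. Assume that its mean $f(u-v)$ is even, nonconstant and nonincreasing on $[0,\pi]$. This is a noisy version of the unimodal experiment of Huizing et al. We claim that
$$
\sigma_0=\frac{\int f(t)\cos t\,dt}{\int f(t)\,dt},\qquad \rho=\frac{\int g(t)\,dt}{\int f(t)\,dt}.
$$
The second formula holds because $h$ is constant. For the first, call the ratio $\sigma$ and let $S(u,u')=N(e^{\mathrm iu}-e^{\mathrm iu'})$, where $N$ is any norm on the plane. Jensen's inequality gives $\Phi(S)\ge\sigma S$. The reflection exchanging $u$ and $u'$ maps $(\alpha_u-\alpha_{u'})_+$ to $(\alpha_{u'}-\alpha_u)_+$, and moves all mass in the direction of $e^{\mathrm iu'}-e^{\mathrm iu}$. Hence equality holds.

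Since $f$ has bounded variation, $\|\alpha_u-\alpha_{u'}\|_1=O(S)$. Every noiseless singular vector is therefore $O(S)$, and iterating $\Phi$ shows that $\sigma$ is maximal.

The Euclidean norm gives the sine profile observed by Huizing et al., which Völlering (2017) had found for lazy walks on a cycle. The other norms show that $\mathcal S$ need not be a single point.

## 3. Large Scale Limit of the Distance Map

### 3.1. Fixed ground costs

For $0\le c\le1$, we extend $W_c$ to measures of unequal mass by
$$
W_c(\alpha,\beta)=\tfrac12(\|\alpha\|_1+\|\beta\|_1)-M_{1-c}(\alpha,\beta), \tag{3}
$$
where $M_K(\alpha,\beta)$ is the maximum of $\int K\,dP$ over $P\ge0$ with marginals at most $\alpha$ and $\beta$. For equal masses this is the usual cost, since a partial plan can be completed. Adding mass $t$ to either measure raises $M_{1-c}$ by an amount in $[0,t]$. Therefore
$$
|W_c(\alpha,\beta)-W_c(\alpha',\beta')|\le\tfrac12(\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1). \tag{4}
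$$

The measure $p_{x,x'}$ has mass at most one and is continuous in $(x,x')$ for $\|\cdot\|_1$. Hence $\Psi$ is monotone, homogeneous and $1$-Lipschitz. By (4) and the Arzelà–Ascoli theorem, it maps bounded sets of costs to relatively compact ones.

**Proposition 3.1.** *Uniformly over costs $c$ in a compact set and pairs $i\neq j$, in probability,*
$$
W_c\big((a_i-a_j)_+,(a_j-a_i)_+\big)-\Psi(c)(x_i,x_j)\to0 .
$$
*Consequently, uniformly over such $c$ and over all pseudo-metrics $C$,*
$$
\|\Phi_X(C)-\Psi(c)\|\le\|C-c\|+o(1). \tag{5}
$$
*Moreover, $\max_iW_T(a_i,\alpha_{x_i})\to0$ for every continuous pseudo-metric $T$.*

*Proof.* We treat the samples, viewing histograms as measures on $V$. Let $Y_{ik}=X_{ik}/r(u_i)$, and let $A\subset V$ have a $\mu$-null boundary. By Bernstein's inequality, a union bound and (A3), the sums
$$
\frac1m\sum_{v_k\in A}Y_{ik}\qquad\text{and}\qquad\frac1m\sum_{v_k\in A}(Y_{ik}-Y_{jk})_+
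$$
are uniformly close to their means. By (A1) and equicontinuity, these means are uniformly close to $\alpha_{u_i}(A)$ and $p_{u_i,u_j}(A)$. Taking $A=V$ shows that $\max_i\|a_i-Y_i/m\|_1\to0$. Thus $a_i(A)$ and $(a_i-a_j)_+(A)$ have the same limits.

Now approximate the cost uniformly by a step function on a finite partition into such sets. For a step cost, $W$ depends only on the masses of the parts, so (4) gives the first and last claims.

Finally, $\Phi_X(C)_{ij}=W_C((a_i-a_j)_+,(a_j-a_i)_+)$. These two vectors have disjoint supports, so only off-diagonal entries of $C$ are used. This gives (5). ∎

### 3.2. Data-dependent ground costs

Proposition 3.1 does not apply directly to singular vectors, because we do not yet know that they are close to continuous costs. For instance, a sparse set of short distances, tuned to the noise, could carry most of the transported mass. The next theorem, proved in Appendix A, shows that such structure cannot persist.

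**Theorem 3.2 (Self-averaging).** *There is a compact set $\mathcal K$ of costs such that, in probability,*
$$
\sup_{\|C\|\le1}\ \min_{c\in\mathcal K}\ \|\Phi_X^3(C)-c\|\to0 ,
$$
*where the supremum is over all pseudo-metrics.*

Every subsequence has a further subsequence along which Proposition 3.1 and Theorem 3.2 hold almost surely. For the proposition, it suffices to use a countable dense set of costs. In the rest of this section and in Appendix B, we fix such an outcome and argue deterministically.

By (A1), any finite list of points on one side, with repetitions allowed, is a limit of latent positions with distinct indices. Hence, if pseudo-metrics $C$ satisfy $\|C-c\|\to0$, then $\|C\|\to\|c\|$ and $c$ satisfies the triangle inequality. Its diagonal may still be positive.

### 3.3. Singular vectors of the limit map

Let $F_{x,y}$ be the distribution function of $Y_{x,y}$. Independent variables with distribution functions $F,F'$ satisfy
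$$
\mathbb E|Y-Y'|=\int F(1-F)+\int F'(1-F')+\int(F-F')^2 .
$$
This is the energy distance identity (Székely and Rizzo, 2013). Since $\int F(1-F)$ is half the Gini mean difference, *every* coupling $P$ of $p_{x,x'}$ and $p_{x',x}$ satisfies
$$
\int H\,dP=\tfrac12\int h(y)\,\mathbb E|Y_{x,y}-Y'_{x',y}|\,\mu(dy)=\rho H(x,x')+e(x,x'), \tag{6}
$$
where
$$
e(x,x')=\tfrac12\int h(y)\int_0^\infty(F_{x,y}-F_{x',y})^2\,dt\ \mu(dy)\ \ge0 .
$$

**Proposition 3.3.** *Let $c\ne0$ be a cost satisfying the triangle inequality and $\Psi(c)=\sigma c$, with $\sigma\ge\rho$. Then one of the following holds.*

*(a) $c$ is a pseudo-metric and $\Phi(c)=\sigma c$.*

*(b) $\sigma=\rho$, and no noiseless singular vector has value $\rho$. After rescaling, $c$ has diagonal $h$ and is the increasing uniform limit of $\rho^{-t}\Psi^t(H)$.*

*Proof.* Let $d(x)=c(x,x)$. If $d=0$, then (a) holds. Otherwise, the diagonal coupling of $p_{x,x}$ with itself gives $\sigma d\le Gd$. Integrating against $hr\mu$ forces $\sigma=\rho$ and $Gd=\rho d$. Rescale so that $d=h$. The triangle inequality gives $2c(x,x')\ge h(x)$, so $c>0$.

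Call a nonempty closed set $N$ of pairs *stable* if, for each $z\in N$, some optimal plan $P_z$ for $\Psi(c)(z)$ is concentrated on $N$. Let $z=(x,x')$ minimize $c/H$ on a stable set, with minimum $s>0$. By (6),
$$
\rho c(z)=\int c\,dP_z\ge s\int H\,dP_z=\rho c(z)+s\,e(z),
$$
so $e(z)=0$. Then $Y_{x,y}$ and $Y_{x',y}$ have the same law for almost every $y$, and $p_{x,x'}=p_{x',x}=p_{x,x}=p_{x',x'}$. It follows that
$$
H(z)=h(x),\qquad c'(z)=c'(x,x)\ \text{ for every cost with }\Psi(c')=\rho c' . \tag{7}
$$

The set of all pairs is stable. For this set, (7) gives $s=1$, that is, $c\ge H$.

Next, let $c'\neq0$ be any cost with $\Psi(c')=\rho c'$. Let $t=\max c'/c>0$ and $N=\{c'=tc\}$. For $z\in N$ and any plan $P_z$ that is optimal for $c$,
$$
t\rho c(z)=\int tc\,dP_z\ge\int c'\,dP_z\ge\rho c'(z)=t\rho c(z).
$$
Equality holds throughout, so $N$ is stable. By (7),
$$
\max c'/c=c'(x,x)/h(x)\quad\text{for some }x. \tag{8}
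$$
In particular, $c'$ cannot vanish on the whole diagonal, so no noiseless singular vector has value $\rho$.

By (6), the sequence $\rho^{-t}\Psi^t(H)$ increases. It is bounded by $c$, hence relatively compact. It therefore converges uniformly to a solution $c^\star$ of $\Psi(c^\star)=\rho c^\star$ with $H\le c^\star\le c$. The proof of (8) used only that $c$ is a positive solution with diagonal $h$, which is also true of $c^\star$. Applying (8) to the ratio $c/c^\star$ gives $c\le c^\star$. ∎

### 3.4. Identifying the limit

**Proposition 3.4.** $\liminf\sigma_X\ge\max(\sigma_0,\rho)$.

The bound by $\rho$ follows from (6). The bound by $\sigma_0$ is harder, because a noiseless singular vector vanishes on the diagonal, where the additive error in (5) dominates it. Both bounds are proved in Appendix B.

*Proof of Theorem 2.1.* Take any sequence of leading singular vectors, and extract a subsequence along which $\sigma_X\to\sigma$. By Proposition 3.4, $\sigma\ge\max(\sigma_0,\rho)>0$.

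Since $C=\sigma_X^{-3}\Phi_X^3(C)$, Theorem 3.2 gives a further subsequence and a cost $c$ with $\|C-c\|\to0$. This cost has norm one and satisfies the triangle inequality. By (5), $\Psi(c)=\sigma c$, so Proposition 3.3 applies.

In case (a), $\sigma\le\sigma_0$. Hence $\sigma=\sigma_0\ge\rho$ and $c\in\mathcal S$. In case (b), $\sigma=\rho\ge\sigma_0$ and $\sigma_0\ne\rho$. Hence $\sigma_0<\rho$ and $c=c^\star/\|c^\star\|$. The sign of $\sigma_0-\rho$ thus decides the case for every subsequence, which proves the theorem. ∎

## 4. Denoising With Entropic Regularization

Entropic regularization was brought into (1) mainly for speed. It also changes the statistical behavior of the method.

**Sinkhorn singular vectors.** Fix $\varepsilon>0$. For probability measures, let
$$
W^\varepsilon_c(\alpha,\beta)=\min_P\int c\,dP+\varepsilon\,\mathrm{KL}(P\,|\,\alpha\otimes\beta),
$$
$$
\bar W^\varepsilon_c(\alpha,\beta)=W^\varepsilon_c(\alpha,\beta)-\tfrac12W^\varepsilon_c(\alpha,\alpha)-\tfrac12W^\varepsilon_c(\beta,\beta).
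$$
A *Sinkhorn singular vector* solves (1) with $\bar W^\varepsilon$ in place of $W$ and with $\|\mathbb A\|=\|\mathbb B\|=1$. We do not require its entries to be nonnegative. A *noiseless* one is a pair of continuous functions that solves the same equations for the histograms $\alpha_x$. It vanishes on the diagonal and depends on the model only through $f$ and $\mu$.

**Theorem 4.1.** *Assume (A1)–(A3) and fix $\lambda_0>0$. Uniformly over the Sinkhorn singular vectors of $X$ with $\lambda,\lambda'\ge\lambda_0$, the distance to the set of noiseless ones tends to zero in probability.*

*In the two-type model, for every $\theta$ and every noise law, such vectors exist with probability tending to one if $\lambda_0$ is small enough. They can be chosen to converge to the indicator of distinct types.*

The proof is in Appendix D. An exact plan leaves the common mass of two histograms in place, so it pays for their entrywise fluctuations. An entropic plan spreads each bin over many others and averages these fluctuations out.

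## 5. Consequences for Single-Cell Genomics

**Critical sequencing depth.** Let $Q_{u,v}$ be Poisson with mean $sf_0(u,v)$, where $f_0>0$ is continuous with average one. Thus $s$ is the mean count per entry, and $\sigma_0$ does not depend on $s$.

**Corollary 5.1.** *If $\sigma_0>0$, there is $s_\star\in(0,\infty)$ such that the leading singular vectors converge to $\mathcal S$ if and only if $s\ge s_\star$. In the two-type model, $s_\star\sim1/(\pi\theta^2)$ as $\theta\to0$.*

*Proof.* For independent Poisson variables of mean $t$, the identity $\mathbb E\,\xi\varphi(\xi)=t\,\mathbb E\,\varphi(\xi+1)$ gives
$$
\mathbb E(\xi-\xi')_+=t\,\mathbb P(\xi-\xi'\in\{0,1\})=t\gamma(t),\qquad\gamma(t)=e^{-2t}\big(I_0(2t)+I_1(2t)\big),
$$
where $I_0,I_1$ are modified Bessel functions. We have $\gamma(0)=1$, $\gamma'(t)=-e^{-2t}I_1(2t)/t<0$ and $\gamma(t)\sim(\pi t)^{-1/2}$ at infinity.

The kernel of $G$ is $\gamma(sf_0(x,y))\,\alpha_x(dy)$. Hence $\rho$ is continuous and strictly decreasing in $s$, and
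$$
\gamma(s\max f_0)\le\rho\le\gamma(s\min f_0).
$$
In particular, $\rho$ goes from $1$ to $0$. Since $f_0>0$, we have $\sigma_0\le\frac12\max\|\alpha_x-\alpha_{x'}\|_1<1$, so $\rho=\sigma_0$ has exactly one solution $s_\star$. The last display gives its asymptotics. ∎

For example, a contrast $\theta=0.2$ requires about eight counts per entry.

**Dropout.** Testing $G$ on constants and using $g\ge f\,Q(\{0\})$ gives
$$
\rho\ge\frac{\iint f(u,v)\,Q_{u,v}(\{0\})\,d\mu\,d\mu}{\iint f\,d\mu\,d\mu}.
$$
For any noise law, consistency therefore fails if the expression-weighted frequency of zeros exceeds $\sigma_0$.

**Library size.** Consider two Poisson cells with the same profile, $\alpha_u=\alpha_{u'}$, but different totals $r(u)\neq r(u')$. Above the threshold, their learned distance tends to zero. Below it, $c^\star\ge\Psi(H)/\rho$ gives
$$
c^\star(u,u')-\tfrac12\big(c^\star(u,u)+c^\star(u',u')\big)\ge e(u,u')/\rho>0,
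$$
because their normalized counts have different variances. The learned distance then separates cells by library size, despite the normalization and even after the nugget is subtracted.

## 6. Conclusion and Perspectives

Wasserstein singular vectors recover the noiseless geometry exactly when its singular value is at least the Perron eigenvalue of the Gini operator. Otherwise they learn a deterministic geometry shaped by the noise. Sinkhorn singular vectors with non-vanishing singular values have no such threshold, which is a statistical reason to prefer them on shallow data.

Three questions remain open. Our general proof gives no useful rate, since it relies on the regularity lemma. It does not cover mean counts that vanish with $n$. Finally, we have not located the crossover between Theorems 2.1 and 4.1 when $\varepsilon\to0$ as the matrix grows.

## A. Proof of Theorem 3.2 (Self-Averaging)

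The first step shows that, on spread-out marginals, there are only $e^{o(m^2)}$ essentially different ground costs.

**Lemma A.1.** *Let $\delta,\gamma>0$ and $B\ge1$. For large $m$, there is a set $\mathcal N$ of at most $e^{\gamma m^2}$ symmetric matrices in $[0,1]^{m\times m}$ with the following property. For each symmetric $C\in[0,1]^{m\times m}$, some $C'\in\mathcal N$ satisfies*
$$
|W_C(\alpha,\beta)-W_{C'}(\alpha,\beta)|\le\delta\quad\text{for all }\alpha,\beta\in[0,B/m]^m .
$$

*Proof.* By (3), it suffices to approximate $M_K$ for $K=1-C$. Round $K$ down to multiples of $1/L$, with $L=\lceil2B/\delta\rceil$. This changes $M_K$ by at most $\delta/2$. View the $L+1$ possible values as colours of the edges of a complete graph. Fix a small $\eta<\min(1/(L+1),\delta/(4B))$.

We use the multicolour regularity lemma (Komlós and Simonovits, 1996). For large $m$, it gives a partition $V_0,\dots,V_q$ with
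$$
1/\eta\le q\le q_0(\eta,L),\qquad |V_0|\le\eta m,\qquad |V_1|=\dots=|V_q|,
$$
in which all but $\eta q^2$ pairs $\{V_s,V_t\}$ with $1\le s<t\le q$ are *regular*. This means that, between any two subsets of relative size at least $\eta$, the density of each colour is within $\eta$ of its density in the pair.

For a regular pair, let $\ell_{st}$ be the largest colour of density greater than $\eta$. Define $K'=\max(K,\ell_{st})$ on regular pairs and $K'=K$ elsewhere. Let $\mathcal N$ consist of all matrices $1-K'$ obtained in this way.

*Counting.* The partition, the list of regular pairs and the $\ell_{st}$ have $e^{O(m)}$ possible values. They determine $K'$ except on the entries that meet $V_0$, lie within a part, lie in an irregular pair, or have a colour above $\ell_{st}$. There are at most $(L+5)\eta m^2$ such entries. For small $\eta$, their positions and colours have at most $e^{\gamma m^2/2}$ possible values. Hence $|\mathcal N|\le e^{\gamma m^2}$ for large $m$.

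*Approximation.* Clearly $M_K\le M_{K'}$. Let $P$ be optimal for $K'$, and let $P'$ be its restriction to $\{K'>K\}$. The gain of $P'$ is $\sum\ell_{st}\omega_{st}$, where $\omega_{st}=P'(V_s\times V_t)$.

Consider the polytope of nonnegative $q\times q$ matrices that are supported on regular pairs and have the row and column sums of $\omega$. Choose a vertex $\omega'$ maximizing $\sum\ell_{st}\omega'_{st}$. It has at most $2q$ nonzero entries. Split the marginals of $P'$ proportionally into vectors $\alpha^{st}$ on $V_s$ and $\beta^{st}$ on $V_t$, each of mass $\omega'_{st}$.

Between $\alpha^{st}$ and $\beta^{st}$, take a partial plan of maximal mass that uses only edges of colour $\ell_{st}$. No such edge joins two unsaturated vertices. By regularity, one of the two unsaturated sets has fewer than $\eta m/q$ vertices. The unmatched mass, which is the same on both sides, is thus at most $\eta B/q$.

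Replace $P'$ by the sum of these plans. The result is feasible, and its gain for $K$ is at least $M_{K'}-2\eta B\ge M_{K'}-\delta/2$. ∎

*Proof of Theorem 3.2.* By splitting the sequence and exchanging the sides, we may assume $n\ge m$. Fix $\delta\in(0,1)$.

**Step 1: truncation.** Put $z_{ik}=\min(X_{ik}/r(u_i),B)$. By the exponential moment and Bernstein's inequality, we can fix $B\ge1$ so that the following holds with probability tending to one. Every sample histogram $a_i$ is within $\delta$ of $z_i/m$ in $\ell^1$, and every feature histogram is within $\delta$ of a vector with entries at most $B/n$.

For a symmetric $C\in[0,1]^{m\times m}$, define
$$
F_C(z,z')=W_C\big((z-z')_+/m,\ (z'-z)_+/m\big),\qquad w_C(u,u')=\mathbb E\,F_C(z_u,z'_{u'}),
$$
where $z_u,z'_{u'}$ are independent truncated rows with latent positions $u,u'$. By (4), $F_C$ is $\frac1{2m}$-Lipschitz in $z-z'$ for $\ell^1$.

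Coupling the rows entry by entry, (A2) shows that the functions $w_C$ share a modulus of continuity. They also lie in $[0,\max f/\min r]$. Hence they belong to a compact set $\mathcal W$ that does not depend on $C$, $B$, $n$ or $m$.

**Step 2: few exceptional samples, for all costs.** Take $\mathcal N$ from Lemma A.1 with $\gamma=\delta^3/(2B^3)$. For $C'\in\mathcal N$, call a pair of distinct samples *bad* if $|F_{C'}(z_i,z_j)-w_{C'}(u_i,u_j)|>\delta$.

Changing $(z_{ik},z_{jk})$ for one $k$ changes $F_{C'}$ by at most $B/m$. By McDiarmid's inequality, a given pair is bad with probability at most $2e^{-2\delta^2m/B^2}$. Disjoint pairs are independent. With $N=\lceil\delta n/B\rceil$, the probability that there are $N$ disjoint bad pairs is therefore at most
$$
\big(2n^2e^{-2\delta^2m/B^2}\big)^N\le e^{-\delta^3m^2/B^3}
$$
for large $m$, by (A3) and $n\ge m$.

A union bound shows that, with probability tending to one, no $C'\in\mathcal N$ has $N$ disjoint bad pairs. For each $C'$, a maximal disjoint family of bad pairs then covers a set $J$ of at most $2\delta n/B$ samples, and $J$ meets every bad pair.

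Consequently, for *every* feature pseudo-metric $C\le1$, there are $w\in\mathcal W$ and such a set $J$ for which $D=\Phi_X(C)$ satisfies
$$
|D_{ij}-w(u_i,u_j)|\le3\delta\qquad\text{for all distinct }i,j\notin J .
$$

**Step 3: removing the exceptions.** Each feature histogram gives mass at most $3\delta$ to $J$. For features $k\ne l$, any plan between $(a_k-a_l)_+$ and $(a_l-a_k)_+$ avoids the diagonal and gives mass at most $6\delta$ to pairs meeting $J$. Its costs for $D$ and for $w$ thus differ by $O(\delta)$, with a constant independent of $B$. Proposition 3.1 gives
$$
\|\Phi_X(D)-\Psi(w)\|\le O(\delta)+o(1),\qquad\|\Phi_X^2(D)-\Psi^2(w)\|\le O(\delta)+o(1).
$$

For a pseudo-metric $C\le1$ on both sides, the feature part of $\Phi_X^3(C)$ has the form $\Phi_X(D)$ and its sample part has the form $\Phi_X^2(D')$, with $D,D'$ as in Step 2. Since $\delta$ is arbitrary, the theorem holds with $\mathcal K=\Psi(\mathcal W)\times\Psi^2(\mathcal W)$. ∎

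## B. Proof of Proposition 3.4 (Lower Bound on the Singular Value)

The matrix $\hat H$ with off-diagonal entries $H(x_i,x_j)$ is a metric, and these entries are bounded away from zero. By (5) and (6), $\Phi_X(\hat H)\ge(\rho-o(1))\hat H$. Thus $\liminf\sigma_X\ge\rho$ by (2).

Now suppose $\sigma_0>\rho$, and fix $S\in\mathcal S$.

**Step 1: truncated iterations.** For $s\in(\rho,\sigma_0)$, define
$$
C_0=\mathbb 1,\quad C_{t+1}=\min(1,\Phi_X(C_t)/s),\qquad\qquad c_0=1,\quad c_{t+1}=\min(1,\Psi(c_t)/s).
$$
Both sequences decrease, and $c_t\ge S$ by induction. Each $C_t$ is a pseudo-metric, and $\|C_t-c_t\|\to0$ for fixed $t$ by (5). Hence $c_t$ satisfies the triangle inequality.

By compactness, $c_t$ converges uniformly to a cost $T_s\ge S$ with $T_s=\min(1,\Psi(T_s)/s)$. Its diagonal $d$ satisfies $sd\le Gd$. Since $s>\rho$, integrating against $hr\mu$ gives $d=0$. So $T_s$ is a pseudo-metric, and
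$$
T_s=\min(1,\Phi(T_s)/s). \tag{9}
$$

The family $(T_s)$ is equicontinuous and nonincreasing in $s$. It is therefore continuous in sup norm wherever the monotone function $s\mapsto\iint T_s\,d\mu\,d\mu$ is continuous, hence at all but countably many $s$. Fix such an $s$ and write $T=T_s$. It suffices to prove that eventually $\sigma_X\ge s$.

**Step 2: an interpolation inequality.** Let $\Delta(x,x')$ be the supremum of $\int\chi\,d(\alpha_x-\alpha_{x'})$ over all functions $0\le\chi\le1$ that are Lipschitz for $T$, with any constant.

This function is continuous, because $x\mapsto\alpha_x$ is continuous for $\|\cdot\|_1$. Where $T$ vanishes, $\Phi(T)$ vanishes by (9), and so does $\Delta$. By compactness, $\Delta\le s/4+MT$ for some $M>0$.

Choose $s'\in(s,\sigma_0)$ so close to $s$ that $T'=T_{s'}$ satisfies $M\|T-T'\|\le s/4$. Then
$$
\Delta\le s/2+MT',\qquad S\le T'\le T,\qquad\Phi(T')\ge s'T'. \tag{10}
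$$
Fix $\delta\in(0,1/2)$ with $\delta M\le s'-s$, and put $\eta=\delta s/6$.

**Step 3: a lower barrier.** Take $n,m$ so large that $\max_iW_T(a_i,\alpha_{x_i})\le\eta/2$. We claim that, for every pseudo-metric $C$,
$$
T'-\delta\le C\le T+2\eta\quad\Longrightarrow\quad\Phi_X(C)\ge s(T'-\delta), \tag{11}
$$
where costs are evaluated at the latent positions.

Fix $i\neq j$. Let $\varphi$ be $1$-Lipschitz for $T'$ and optimal in the dual problem for $\Phi(T')(x_i,x_j)$. On the side opposite to $i$ and $j$, define
$$
\psi_k=\min_l\big(\varphi(x_l)+C_{kl}\big),\qquad\tilde\psi(y)=\min_k\big(\psi_k+T(y,x_k)\big).
$$
The vector $\psi$ is $1$-Lipschitz for $C$. The lower bound on $C$ gives $\varphi(x_k)-\delta\le\psi_k\le\varphi(x_k)$. The function $\tilde\psi$ is $1$-Lipschitz for $T$. The upper bound on $C$ gives $\psi_k-2\eta\le\tilde\psi(x_k)\le\psi_k$.

Set $\bar\psi=\max(\varphi-\delta,\min(\varphi,\tilde\psi))$. Since $T'\le T$, this function is still $1$-Lipschitz for $T$, and it still satisfies $\psi_k-2\eta\le\bar\psi(x_k)\le\psi_k$. Moreover, $(\varphi-\bar\psi)/\delta$ is admissible in the definition of $\Delta$. By duality and (10),
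$$
\begin{aligned}
\Phi_X(C)_{ij}&\ge\langle\psi,a_i-a_j\rangle\ \ge\ \int\bar\psi\,d(\alpha_{x_i}-\alpha_{x_j})-3\eta\\
&\ge s'T'(x_i,x_j)-\delta\Delta(x_i,x_j)-3\eta\\
&\ge(s'-\delta M)\,T'(x_i,x_j)-\delta s .
\end{aligned}
$$
This proves (11).

**Step 4: conclusion.** Choose $t_0$ with $c_{t_0}\le T+\eta$. For large $n,m$, we have $T-\eta\le C_{t_0}\le T+2\eta$. The upper bound persists for $t\ge t_0$ because $C_t$ decreases. By (11) and induction, $C_t\ge T'-\delta$ for *all* $t\ge t_0$.

Since $\|T'\|=1$ and the latent positions become dense, this gives $\inf_t\|C_t\|>0$ for large $n,m$. Finally, $C_t\le s^{-t}\Phi_X^t(\mathbb 1)$, so $\sigma_X\ge s$. ∎

## C. Proof of Proposition 2.3 (Rate for Block Models)

For finite $U$ and $V$, Bernstein's inequality bounds the errors on masses in the proof of Proposition 3.1 by $O(\epsilon_n)$, with probability tending to one. The error in (5) is then $O(\epsilon_n\|c\|)$.

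**Singular value.** Let $S\in\mathcal S$ be a metric. Its nonzero values are bounded below, so $\Phi_X(S)\ge(\sigma_0-O(\epsilon_n))S$.

By (6), $\Psi(S+tH)=\sigma_0S+t\rho H+te$. Also $e=O(S)$, because $e$ vanishes on the diagonal. Take $t$ to be a large multiple of $\epsilon_n$, so that $t(\sigma_0-\rho)H$ absorbs the error in (5). Then
$$
\Phi_X(S+t\hat H)\le(\sigma_0+O(\epsilon_n))(S+t\hat H).
$$
By (2), $|\sigma_X-\sigma_0|=O(\epsilon_n)$.

**Singular vector.** Let $\nu$ be the maximum of $C_{ij}/h(x_i)$ over pairs of the same type. For such a pair, $(a_i-a_j)_+$ and $(a_j-a_i)_+$ both give each type $y$ the mass $p_{x_i,x_i}(y)+O(\epsilon_n)$. Transporting within types as far as possible gives $\sigma_X\nu\le\rho\nu+O(\epsilon_n)$. Hence $\nu=O(\epsilon_n)$.

Restricting $C$ to one index of each type gives a pseudo-metric $c$ with $\|C-c\|=O(\epsilon_n)$. By (5), $\|\Phi(c)-\sigma_0c\|=O(\epsilon_n)$.

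The map $\Phi$ is linear on each of finitely many closed polyhedral cones that cover the pseudo-metrics. Hoffman's (1952) theorem bounds the distance to the solution set of a feasible linear system by a constant times the residual. Applied on the cone containing $c$, where $0$ is a solution, it gives a pseudo-metric $S'$ with $\Phi(S')=\sigma_0S'$ and $\|c-S'\|=O(\epsilon_n)$. Since $\|S'\|=1+O(\epsilon_n)$, normalizing $S'$ concludes the proof. ∎

## D. Proof of Theorem 4.1 (Sinkhorn Singular Vectors)

**Stability.** For $|c|\le1$ and $K=e^{-c/\varepsilon}$, entropic duality reads
$$
W_c^\varepsilon(\alpha,\beta)=\max_{\varphi,\psi}\int\varphi\,d\alpha+\int\psi\,d\beta+\varepsilon-\varepsilon\iint e^{(\varphi\oplus\psi)/\varepsilon}K\,d\alpha\,d\beta .
$$
By the Sinkhorn equations, one may restrict to $|\varphi|,|\psi|\le2$. We use three facts, with constants depending only on $\varepsilon$.

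- **(a)** $W^\varepsilon_c$ is Lipschitz in $(\alpha,\beta)$ for $\|\cdot\|_1$, and $1$-Lipschitz in $c$.
- **(b)** On histograms with entries at most $B/m$, it is $O(B^2)$-Lipschitz in $K$ for the cut norm $m^{-2}\max_{A,A'}|\sum_{A\times A'}K|$.
- **(c)** For a step cost, it depends only on the masses of the parts.

Let $\bar a_u$ be the normalized mean row $(f(u,v_k))_k$. By the truncation of Appendix A and by (a) and (b), kernels that are close in cut norm give uniformly close values on all observed and mean histograms.

By Bernstein's inequality and a union bound over $2^{n+m}$ submatrices, all submatrix sums of $X-\mathbb EX$ are $o(nm)$, uniformly and in probability. As before, we pass to a subsequence along which all these estimates hold almost surely.

**One sweep.** Take any sequence of symmetric feature matrices $\mathbb A$ of norm one. Let $\mathbb B=\bar W^\varepsilon_{\mathbb A}/\lambda'$ and $\mathbb A'=\bar W^\varepsilon_{\mathbb B}/\lambda$ be the next two normalized iterates, and suppose that $\lambda,\lambda'\ge\lambda_0$. We claim that a subsequence of $\mathbb A'$ converges uniformly to a continuous function with zero diagonal.

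The weak regularity lemma (Frieze and Kannan, 1999) approximates a bounded matrix in cut norm, to any fixed accuracy, by its block average over a partition with a bounded number of parts. Apply it to $e^{-\mathbb A/\varepsilon}$. Whatever the partition, the submatrix bound shows that all but $o(n)$ rows $a_i$ give each part the same mass as $\bar a_{u_i}$, up to $o(1)$. Using (a)–(c) and letting the accuracy tend to zero slowly, we obtain
$$
\bar W^\varepsilon_{\mathbb A}(a_i,a_j)-\bar W^\varepsilon_{\mathbb A}(\bar a_{u_i},\bar a_{u_j})\to0,
$$
uniformly over $i,j$ outside a set of $o(n)$ samples.

By (a), the functions $(u,u')\mapsto\bar W^\varepsilon_{\mathbb A}(\bar a_u,\bar a_{u'})$ are bounded and equicontinuous. Along a subsequence, $\lambda$ and $\lambda'$ converge, and $\mathbb B$ converges uniformly outside the exceptional samples to a continuous function $d$ with $|d|\le1$. In particular, $e^{-\mathbb B/\varepsilon}-e^{-d/\varepsilon}\to0$ in cut norm. Hence, uniformly over *all* features $k,l$,
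$$
\bar W^\varepsilon_{\mathbb B}(a_k,a_l)=\bar W^\varepsilon_d(a_k,a_l)+o(1)=\bar W^\varepsilon_d(\alpha_{v_k},\alpha_{v_l})+o(1). \tag{12}
$$
The second equality follows by approximating $d$ with step functions, as in Proposition 3.1. This proves the claim.

**Consistency.** For a singular vector we have $\mathbb A'=\mathbb A$, so $\mathbb A$ converges uniformly along a subsequence. By symmetry, so does $\mathbb B$. The limits have norm one, and they solve the noiseless equations by (12) and its counterpart for samples.

**Existence for two types.** Let $S$ be the indicator of distinct types. The $2\times2$ matrix $e^{-S/\varepsilon}$ is positive definite, which implies that $\bar W_S^\varepsilon$ is positive between distinct measures (Feydy et al., 2019). In particular, $\bar W^\varepsilon_S(\alpha_1,\alpha_2)>0$.

Consider the compact convex set of symmetric feature matrices with zero diagonal and $\|\mathbb A-S\|\le\delta$. On this set, normalize $\mathbb A$ and apply one sweep. For small $\delta$ and large $n,m$, facts (a) and (c) show that $\lambda$ and $\lambda'$ are bounded below. The map is therefore continuous, and its output is within $O(\delta)$ of $S$.

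By the claim, every limit of outputs is a symmetric function of the types with zero diagonal and norm one. Being close to $S$, it equals $S$. The map thus eventually sends the set into itself. Brouwer's theorem gives a fixed point, and these fixed points converge to $S$ on both sides. ∎
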